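# Bayesian Learning Can Fail Calibration in Nearly All Random 2×k Games

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Turdaliev showed that the beliefs of myopic Bayesian players are not calibrated on a set of games of positive measure. We ask how large this set can be. Take $2\times k$ games with independent uniform payoffs, and let this distribution be the common prior. More than three quarters of these games have a strict pure equilibrium. Yet if the players always use the Bayesian Nash equilibrium in which the two rows are closest to equally likely, beliefs are calibrated with probability $O(\log\log k/\log k)$. Under every selection of equilibria the probability is at most $1/4+o(1)$. For each $\varepsilon>0$, a suitable beta distribution of payoffs makes it smaller than $\varepsilon$ under every selection, for large $k$. In all these cases it is at least $k^{-0.35}/2$. A suitably misspecified prior and selection give calibration on all but an arbitrarily small measure of the games with a pure equilibrium.

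JEL classification numbers: C11, C72, D83

## 1 Introduction

In the Bayesian learning model of Jordan (1991), each player knows only his own payoffs and best responds, period by period, to a forecast derived from a common prior. The forecasts approach the Nash equilibria of the true game, but they need not predict play. Turdaliev (1999) expressed this in terms of calibration. He proved that any fixed calibration test is passed at almost every game. He also proved, as his Proposition 1, that on a set of games of positive Lebesgue measure some test is failed.

The games in that proof have a unique equilibrium, which is mixed. Beliefs converge to it while play is deterministic, so the two stay apart. This leaves room for a hopeful reading: calibration fails when the game offers nothing pure to converge to, and usually holds otherwise. Among $2\times k$ games with independent, identically and continuously distributed payoffs, fewer than one quarter lack a pure equilibrium.

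We show that this reading is wrong. Let the payoffs of a $2\times k$ game be independent and uniform on $[0,1]$, and let the players hold this prior. A learning process selects a Bayesian Nash equilibrium after each history. If it always selects the one in which the row player's mixture is most even, then the Lebesgue measure of the games where calibration fails tends to one as $k\to\infty$. Under every selection this measure is at least $3/4-o(1)$. If the uniform distribution is replaced by a suitable beta distribution, then for large $k$ every selection fails with probability at least $1-\varepsilon$.

The reason is that Bayesian players cannot choose their experiments. Call the players Row and Column, and suppose Row plays his top action in period 2. In period 3 he is expected to repeat it with probability close to one, and Column answers with a new column $R$. Before beliefs can settle on the top row, Column must learn how Row responds to $R$. But when $R$ is likely enough to affect Row's choice, that choice is almost certain in advance and reveals almost nothing. Beliefs therefore fall back. They can approach the region where $R$ is optimal only by roughly halving their distance to it, measured in log odds. Each halving uncovers a new column, which blocks further progress with probability about one half or more. The number of halvings needed grows with $k$.

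Jordan (1993) discussed the gap between convergence of beliefs and convergence of play. Foster and Young (2001) proved that prediction fails almost surely, even for patient players, when payoffs are small random perturbations of matching pennies. Like Turdaliev's games, theirs have no pure equilibrium. The impossibility theorems of Nachbar (1997, 2005) cover some games with pure equilibria, but they concern learning a rich set of strategies. Norman (2022) shows that optimal play can be learned in a class of games that includes coordination games. We know of no earlier estimate of how often Jordan's process misses an existing pure equilibrium.

Such estimates are known for adaptive dynamics. Amiet *et al.* (2021) show that in large random square games best-response dynamics usually cycles, whereas better-response dynamics usually finds a pure equilibrium if there is one. Johnston *et al.* (2023) obtain positive results for many players. The obstacle here is informational. In a generic $2\times k$ game, alternating best responses reach a pure equilibrium within a few moves whenever one exists.

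Section 2 sets up the model. Section 3 proves the main result and two limits on improving it. Section 4 concludes, and the appendices prove the technical lemmas.

## 2 Preliminaries

Row has actions $T,B$, and Column has actions $1,\dots,k$, where $k\ge2$. For $\theta\ge1$, let $P=P_{k,\theta}$ be the measure under which the $4k$ payoffs are independent and each payoff $u$ satisfies $P(1-u\le w)=w^\theta$ for $w\in[0,1]$. Thus $P_{k,1}$ is Lebesgue measure on the cube.

Turdaliev normalizes payoffs to lie in balls. Centering each player's cube and rescaling it radially preserves best responses. It turns $P$ into a product prior equivalent to Lebesgue measure on the balls, as his Proposition 1 requires.

Put
$$\xi_j=u_1(T,j)-u_1(B,j),\qquad Z=\sum_{j=1}^k\xi_j .$$
The $\xi_j$ are independent and symmetric, lie in $[-1,1]$, and have density at most $\theta$. Against a belief $q$ about Column, Row plays $T$ when $q\cdot\xi>0$.

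We describe a belief about Row by the log odds $x\in[-\infty,\infty]$ of $T$, and write $p(x)=e^x/(1+e^x)$. Column's best response to it is $J(x)$. A generic game has no pure equilibrium exactly when $\xi_{J(\infty)}<0<\xi_{J(-\infty)}$. Hence
$$P(\text{a strict pure equilibrium exists})=\frac34+\frac1{4k}.\tag{1}$$

A *learning process* $f$ assigns a belief $(x_t,q_t)$ about period $t+1$ to every history $h^t$ of $t$ action profiles. Write $p_t=p(x_t)$, and let $f_t$ be the resulting product distribution on profiles. There are only countably many histories, so almost every game has a unique path of best responses. We ignore the other games.

**Definition 2.1** *Let $\phi$ be a prior that has a density and is independent across players. A learning process is a sophisticated Bayesian learning process (SBLP) for $\phi$ if, after every history of positive probability, $f_t$ is the $\phi$-conditional distribution of the next profile of best responses.*

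A history $h$ imposes separate conditions on the two players' payoffs, so the posterior is again a product. For the prior $P$, define
$$q_h(x)(j)=P(J(x)=j\mid h),\qquad \Phi_h(x)=P(q_h(x)\cdot\xi>0\mid h).$$
Both are continuous on $[-\infty,\infty]$. Call $x$ a *solution* at $h$ if $\Phi_h(x)=p(x)$. Solutions exist by the intermediate value theorem, and they correspond to the Bayesian Nash equilibria for the posterior. An SBLP is a choice of a solution $x_t$ at each $h^t$ of positive probability, with $q_t=q_{h^t}(x_t)$.

**Definition 2.2** *An SBLP is central if it always chooses a solution that minimizes $|x|$.*

**Definition 2.3** *A calibration test assigns to each history $h^t$ a number $\chi_t\in\{0,1\}$ and a set $D_t$ of profiles. The process $f$ is calibrated at a game with best-response path $(h_1,h_2,\dots)$ if every test with $\sum_t\chi_t=\infty$ along this path satisfies*
$$\lim_{n\to\infty}\frac{\sum_{t\le n}\chi_t\,[\mathbf 1\{h_{t+1}\in D_t\}-f_t(D_t)]}{\sum_{t\le n}\chi_t}=0 .$$
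*We write $\pi_{k,\theta}(f)$ for the $P_{k,\theta}$-probability that $f$ is calibrated.*

This is Turdaliev's strict calibration. We use two known results.

**Theorem 1 (Jordan 1991, Theorem 3.2)** *For any SBLP, with prior probability one, every cluster point of $(f_t)$ is a Nash equilibrium of the true game.*

**Lemma 1** *The process $f$ is calibrated at a game if and only if $f_t(h_{t+1})\to1$. In particular, calibration implies $\min(p_t,1-p_t)\to0$.*

This is the deterministic case of the equivalence between calibration and merging in Kalai *et al.* (1999). Sufficiency follows by averaging. For necessity, suppose some profile is played infinitely often with forecast at most $1-\varepsilon$. The test that checks this profile at exactly those histories is failed.

We also use Doob's inequality: for $W\ge0$,
$$P\big(\sup_tE[W\mid h^t]\ge a\big)\le EW/a.\tag{2}$$
The same holds conditionally on any history.

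The *probes* of $h^t$ are the beliefs $x_0,\dots,x_{t-1}$. We say that column $J(x_s)$ was played *at* probe $x_s$. A column is *used* if it has been played, and $q_h(x)(j)$ is the *weight* of column $j$ at $x$. Under $P$ we have two elementary facts.

- Each column is optimal on an interval of beliefs. So, among used columns, only those played at the nearest probe on either side of $x$ can have positive weight at $x$.
- Unused columns have equal weights. So the $\xi_j$ of the columns unused in $h^t$ are exchangeable given $h^{t+1}$.

## 3 Results

**Proposition 1** *Let $f$ range over the SBLPs for $P_{k,\theta}$.*

*(i) For each $\theta\ge1$ there is a constant $C$ such that, for all large $k$, every central $f$ satisfies*
$$\pi_{k,\theta}(f)\le C\,\frac{\log\log k}{\log k}.$$

*(ii) For each $\theta\ge1$, $\ \limsup_{k\to\infty}\sup_f\pi_{k,\theta}(f)\le1/4$.*

*(iii) $\ \lim_{\theta\to\infty}\limsup_{k\to\infty}\sup_f\pi_{k,\theta}(f)=0$.*

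In the proof, $k$ is large in terms of $\theta$. Constants $C$ and $O(\cdot)$ depend only on $\theta$, never on $f$. Put
$$\Lambda=\frac{\log k}{\theta},\qquad M=\Lambda^2,\qquad d=20\log\Lambda .$$
Then $e^{-\theta\Lambda/2}=k^{-1/2}$ and $e^{d/2}>8M^2$. Let $\bar x$ denote the point of $[-\Lambda,\Lambda]$ nearest to $x$.

Rescale Column's losses as $U_j=e^{\Lambda/2}(1-u_2(T,j))$ and $V_j=e^{\Lambda/2}(1-u_2(B,j))$. Each has distribution function $u^\theta/\sqrt k$ on $[0,e^{\Lambda/2}]$. The column $J(x)$ minimizes
$$\ell_x(j)=\begin{cases}e^{\Lambda/2}(e^xU_j+V_j),&x<-\Lambda,\\ e^{x/2}U_j+e^{-x/2}V_j,&|x|\le\Lambda,\\ e^{\Lambda/2}(U_j+e^{-x}V_j),&x>\Lambda.\end{cases}$$
Let $m(x)=\min_j\ell_x(j)$, and let $\mathcal H$ be the set of columns that are optimal at some belief. Let $Q$ be the event that the following hold:

- (Q1) $1/M\le m(x)\le M$ for all $x$.
- (Q2) $|\mathcal H|\le\Lambda^3$, and $|\xi_j|\ge\Lambda^{-3}$ for all $j\in\mathcal H$.
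- (Q3) $\Lambda^3<|Z|\le\Lambda\sqrt k$, and at most $k/2+\Lambda\sqrt k$ of the $\xi_j$ are positive.

Let $W=\sum e^{\theta(y-x)/2}\mathbf 1\{J(x)=J(y)\}$, where the sum is over integers $-\Lambda\le x<y\le\Lambda$.

**Definition 3.1** *A history $h$ is typical if $P(Q^c\mid h)\le1/\Lambda$ and $E[W\mid h]\le\Lambda\,EW$.*

**Lemma 2** *We have $P(Q^c)=O(\Lambda^{-2})$ and $EW\le\Lambda^C$. Outside an event of probability $O(1/\Lambda)$, every history along the path is typical. On $Q$, a column can be optimal at both $x$ and $y$ only if $|\bar x-\bar y|<d$.*

A typical history is compatible with $Q$. So the last assertion applies to any two of its probes at which the same column was played.

**Lemma 3** *Let $h$ be typical, and let column $j$ have been played at probe $a$.*

*(i) For every $x$, $\ q_h(x)(j)\le\Lambda^Ce^{-\theta|\bar x-\bar a|/2}$.*

*(ii) Suppose $a\le\Lambda-d$ and $x\ge a$. Suppose also that $\bar z\ge\bar x+2d$ for every probe $z>a$ at which another column was played. Then*
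$$q_h(x)(j)\ge\Lambda^{-C}e^{-\theta|\bar x-\bar a|/2}.$$
*The mirror image of this statement also holds.*

*(iii) Suppose $a>0$ and all other probes are at most $\bar a-2d$. Then $q_h(x)(j)\ge\Lambda^{-C}e^{-\theta(\Lambda-\bar a)/2}$ for all $x\ge a$.*

**Lemma 4** *We have $x_0=0$. Outside an event of probability $O(1/\Lambda)$, the following hold:*

- *$|x_1|\le1$, and Column plays $b=J(0)$ in both of the first two periods.*
- *Row's first action is $T$ if and only if $Z>0$, and his second is $T$ if and only if $\xi_b>0$.*
- *If his second action is $T$, then $x_2>\Lambda/4$.*

Lemmas 2 and 3 are proved in Appendix A, and Lemma 4 in Appendix B.

On $Q$, the sum of the $\xi_j$ over unused columns has the sign of $Z$ and absolute value at most $2|Z|$. Their contribution to $q_h(x)\cdot\xi$ is therefore zero or has the sign of $Z$, and its absolute value is at most
$$3|Z|/k\le3\Lambda/\sqrt k.\tag{3}$$
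Call a used column $j$ *decisive* at $x$ if its weight is at least $\Lambda^5k^{-1/2}$ and at least $\Lambda^4$ times that of any other used column. On $Q$, (Q2) and (3) then show that $q_h(x)\cdot\xi$ has the sign of $\xi_j$. This remains true if the sign of any other used coordinate of $\xi$ is reversed.

The next lemma is the heart of the proof.

**Lemma 5** *Fix a constant $A=A(\theta)>0$. For every SBLP the following holds outside an event of probability $O(d/\Lambda)$. If Row's second action is $T$, then for all $t\ge3$ every solution at $h^t$ is at most $\Lambda-Ad$.*

**Proof.** By Lemma 4 we may restrict attention to histories in which $|x_1|\le1$, Column starts with $b,b$, Row's second action is $T$, and $x_2>\Lambda/4$. Put $R=J(x_2)$ and $r=\bar x_2$. For $t\ge3$, let
$$y_t=\max\{x_s:s<t,\ s\ne2\},\qquad \gamma_t=r-y_t,\qquad \mu_t=y_t+\gamma_t/2.$$
Call $\gamma_t$ the *gap*, and call the column $L_t$ played at $y_t$ the *leader*. Let $E_t$ be the event that reversing the sign of $\xi_R$ changes the sign of $q_s\cdot\xi$ for some $s<t$.

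We will choose a constant $c\ge2$ that depends only on the constants of Lemma 3. Put $K=4c+2A$. Let $\tau$ be the first $t\ge3$ at which one of the following occurs:

- (a) $h^t$ is not typical;
- (b) $P(E_t\mid h^t)>1/\Lambda$;
- (c) $\gamma_t<Kd$.

*Step 1: solutions before $\tau$.* Fix $h=h^t$ with $3\le t<\tau$, and drop the subscript $t$ from $y,\gamma,\mu,L$. The event $\{h^t=h\}\setminus E_t$ is invariant under reversal of $\xi_R$, and so is the prior. Hence every event $F$ invariant under this reversal satisfies
$$P(F\cap\{\xi_R<0\}\cap Q\mid h)\ge\tfrac12\big(P(F\mid h)-3/\Lambda\big).\tag{4}$$

Since $y\ge0$, we have $\gamma\le\Lambda$ and $\mu>\Lambda/8$. For $c$ large enough, Lemma 3 gives the following.

1. If $y<x\le\mu-cd$, then $L$ is decisive. Indeed, its weight is at least $\Lambda^{-C}e^{-\theta\gamma/4}\ge\Lambda^{-C}k^{-1/4}$, and the weight of $R$ is at most $\Lambda^Ce^{-\theta\gamma/4-\theta cd/2}$.
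2. If $x\ge\mu+cd$, then $R$ is decisive. For $x\le x_2$, exchange the roles of $L$ and $R$ in item 1. For $x>x_2$, no other used column has positive weight, and Lemma 3(iii) gives $R$ weight at least $\Lambda^{-C}k^{-3/8}$.
3. If $y<x\le\mu+cd$, then the weight of $L$ is at least $k^{-1/3}$.

For $x\ge\mu+cd$, item 2 and (4) give $1-\Phi_h(x)\ge1/3$, whereas $1-p(x)\le e^{-\Lambda/8}$. So every solution satisfies
$$x<\mu+cd\le r-(c+A)d.\tag{5}$$
It therefore suffices to prove $P(\tau<\infty)=O(d/\Lambda)$.

We record one more consequence. Suppose a solution $x$ satisfies $x>y$ and $x\ge\log\Lambda$. By item 3 and (3), Row plays $B$ on $Q\cap\{\xi_L<0,\ \xi_R<0\}$. Since $1-p(x)<1/\Lambda$, inequality (4) with $F=\{\xi_L<0\}$ yields
$$P(\xi_L>0\mid h)\ge1-5/\Lambda.\tag{6}$$

*Step 2: stopping by (a) or (b).* Stopping by (a) has probability $O(1/\Lambda)$ by Lemma 2.

For (b), first consider $E_3$. On $Q$ we have $R\ne b$. Each of $q_0,q_1,q_2$ gives equal weights to the columns other than $b$. Given Column's payoffs, these beliefs take boundedly many values. Given also $\xi_b$, the event $E_3\cap Q$ therefore forces $Z-\xi_b$ into boundedly many fixed intervals of length 4. By the Berry–Esseen theorem, $P(E_3\cap Q)=O(k^{-1/2})$.

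Now let $3\le t<\tau$. If $x_t\le y_t$, then $R$ has weight zero. If $y_t<x_t\le\mu_t-cd$, then $L_t$ is decisive. In neither case can $E_{t+1}\setminus E_t$ occur on $Q$.

In the remaining case, $x_t>\mu_t-cd>\Lambda/9$, and the gap shrinks to at most $3\gamma_t/4$. This can happen only $O(\log\Lambda)$ times before $\tau$. The event $\{h^t=h\}\cap(E_{t+1}\setminus E_t)$ is invariant under reversal of $\xi_R$, and Row plays $B$ on exactly half of it. So its conditional probability given $h$ is at most $2(1-p_t)\le2e^{-\Lambda/9}$. Altogether,
$$P(\tau<\infty,\ E_\tau)\le P(Q^c)+O(k^{-1/2})+O(e^{-\Lambda/9}\log\Lambda)=O(\Lambda^{-2}).$$
When (b) occurs, $E_\tau$ has conditional probability above $1/\Lambda$. So stopping by (b) has probability $O(1/\Lambda)$.

*Step 3: stopping by (c).* We may assume that $h^\tau$ is typical, and we count only leaders that appear by time $\tau$ at typical histories. By (5) and Lemma 2, a new leader is not $R$. It is therefore a previously unused column.

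Let $L^1,L^2,\dots$ be the successive leaders that are first played at probes of at least $\log\Lambda$. Let $\gamma^n$ be the smallest gap, up to time $\tau$, while $L^n$ leads. Let $\gamma^0$ be the smallest gap before $L^1$ appears. While the leader is unchanged, the gap falls by less than $d$ in total. Together with (5), this gives
$$\gamma^0\ge\Lambda/4-2d,\qquad\gamma^n\ge\gamma^{n-1}/2-(c+1)d.$$
Hence $\gamma^n\ge2^{-n}\Lambda/4-2(c+1)d$. Stopping by (c) thus requires the appearance of $L^N$, where $N$ is the least integer with
$$2^N>\frac{\Lambda}{4(K+2c+2)d}.$$

Suppose $L^n$ has just appeared, at history $h$. By exchangeability, $P(\xi_{L^n}>0\mid h)$ is the expected fraction of positive coordinates among the previously unused columns. By (Q2), (Q3) and typicality, it is at most $1/2+2/\Lambda$.

By (6), $L^{n+1}$ cannot appear unless this posterior probability later reaches $1-5/\Lambda$. By (2), that has conditional probability at most $1/2+O(1/\Lambda)$. Since $N=O(\log\Lambda)$, the leader $L^N$ appears with probability $O(2^{-N})=O(d/\Lambda)$. ■

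Part (iii) needs one sharper estimate, proved in Appendix B.

**Lemma 6** *Fix $\eta\in(0,1)$. For all large $\theta$, and then all large $k$, there is an event $F$ with $P(F^c)\le10\eta$ and the following properties, where $b=J(0)$.*

*(i) On $F$, $\ |Z|\le\sqrt k\,|\xi_b|/\eta$.*

*(ii) If $b$ was played at the smallest probe of $h$ and $P(F\mid h)\ge1/2$, then $P(J(-\infty)=b\mid h)>3/(\eta\sqrt k)$.*

**Proof of Proposition 1.** Exchanging $T$ and $B$ preserves the prior, the class of SBLPs, and centrality. So it suffices to bound the probability of calibration with second action $T$, and to double the bound.

Let $Q'$ be the part of $Q$ on which Row's first two actions follow the signs of $Z$ and $\xi_b$. By Lemma 4 and (2), we have $P(Q'\mid h^t)\ge0.9$ for all $t$, outside an event of probability $O(1/\Lambda)$. Discard this event and the exceptional events of Lemmas 2, 4 and 5. The constant $A$ is chosen below.

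Put $x_-=\min(0,x_1)$, and call a probe below $x_-$ a *retreat*. Without a retreat, $x_t\in[-1,\Lambda-Ad]$ for all $t\ge3$, and Lemma 1 rules out calibration.

Consider a history $h=h^t$, $t\ge3$, that contains no retreat. For $x<x_-$ we have $p(x)<1/2$, and $b$ is the only used column that can have positive weight. Given $h$, we have $\xi_b>0$ on $Q'$.

(i) By Lemma 3(ii), we can choose $A$ so that $b$ is decisive throughout $[-\Lambda+Ad,\,x_-]$. On this interval $\Phi_h\ge0.9>p$, so it contains no solution. Since $\Phi_h(\infty)\le1$, there is a solution above $x_-$, and by Lemma 5 it is at most $\Lambda-Ad$. It is closer to zero than any solution below $x_-$. Hence a central process never retreats, and $\pi_{k,\theta}(f)=O(d/\Lambda)$.

(ii) Suppose Row's first action was also $T$. Then $Z>0$ on $Q'$, so $\Phi_h(x)\ge0.9$ for all $x<x_-$, and no retreat is possible. Calibration therefore requires $Z<0<\xi_b$. By Lemmas 1 and 5 it also requires $p_t\to0$, and then Theorem 1 gives $\xi_{J(-\infty)}<0$ almost surely. Conditionally on Column's payoffs, these three sign conditions have probability at most $1/8+O(k^{-1/2})$. Doubling gives (ii).

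(iii) Take $F$ from Lemma 6. By (2), we have $P(F\cap Q'\mid h^t)\ge1/2$ for all $t$, outside an event of probability $20\eta+o(1)$. Then $b$ has weight above $3/(\eta\sqrt k)$ at every $x<x_-$. By (3) and Lemma 6(i), Row plays $T$ on $F\cap Q'$. So $\Phi_h(x)\ge1/2>p(x)$, and no retreat is possible. Thus $\limsup_k\sup_f\pi_{k,\theta}(f)\le40\eta$ for all large $\theta$. ■

We now give two limits on improving Proposition 1. First, the probability of calibration cannot decay faster than a small power of $k$.

**Proposition 2** *For all $k\ge2$ and $\theta\ge1$, every SBLP $f$ for $P_{k,\theta}$ satisfies*
$$\pi_{k,\theta}(f)\ge\tfrac12k^{-(\log2)/2}\ge\tfrac12k^{-0.35}.$$

**Proof.** Let $\mathcal H^+$ be the set of columns optimal at some $x\ge0$, and let $N=|\mathcal H^+|$. Consider the event that $\xi_j>0$ for all $j\in\mathcal H^+$ and $\sum_{j\notin\mathcal H^+}\xi_j\ge0$. Its probability is at least $E2^{-N-1}$.

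Harris's (1960) inequality says that increasing events in independent variables are positively correlated. While Row has played only $T$, the history imposes an increasing condition on $\xi$, so $p_t\ge1/2$. Hence only columns in $\mathcal H^+$ are used, and all the others have equal weights. On our event, induction shows that Row plays $T$ forever.

By Lévy's conditional Borel–Cantelli lemma, the conditional probabilities of a sequence of adapted events are almost surely summable where only finitely many of the events occur. So $p_t\to1$, and Column eventually plays $J(\infty)$ forever. The same lemma now gives $f_t(h_{t+1})\to1$.

Adding the disjoint mirror event gives $\pi_{k,\theta}(f)\ge E2^{-N}\ge2^{-EN}$. By symmetry and (8) in Appendix A, $2EN=E|\mathcal H|+1\le\log k+2$. ■

Second, some restriction on the prior is needed. By Theorem 1 and Lemma 1, games without a pure equilibrium are almost never calibrated under any product prior equivalent to $P$. Their measure is the best lower bound on failure that holds for all such priors.

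**Proposition 3** *For all $k\ge2$, $\theta\ge1$ and $\varepsilon>0$, there is a product prior whose density relative to $P_{k,\theta}$ is bounded above and away from zero, and an SBLP $f$ for that prior, such that*
$$\pi_{k,\theta}(f)\ge\frac34+\frac1{4k}-\varepsilon.$$

**Proof.** Fix a small $\delta>0$. A belief is *near* an action if it gives that action probability at least $1-\delta$. Call Row's type *robust* if all $|\xi_j|>2\delta$. Call Column's type robust if his best response is unique and constant near $T$, and likewise near $B$. For small $\delta$, both types are robust with probability at least $1-\varepsilon$.

Classify robust Row types by the sign vector of $\xi$. List the all-positive class first, and then the others by increasing number of positive signs. Classify robust Column types by $(J(\infty),J(-\infty))$. List $(1,1),\dots,(k,k)$ first, and then the others. For each player, put the non-robust types in a last class. Give the $n$-th class probability proportional to $\delta^n$, distributed within the class according to $P$.

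As long as all beliefs have been near pure profiles, each robust class is either wholly consistent with the history or wholly eliminated. The first surviving class of a robust player therefore has posterior probability at least $1-\delta$.

Suppose the two first classes have a pure equilibrium $(i,j)$. Under the new prior, for every $x$ near $i$ the belief $q_h(x)$ is near $j$, and Row's conditional response to it is near $i$. Hence there is a solution near $(i,j)$. Let $f$ choose such a solution, keeping $(i,j)$ fixed until a first class changes. Define $f$ by arbitrary solutions elsewhere.

Let the true game be robust and have a pure equilibrium. We claim that the first classes always have one. Let $(j,j')$ be Column's true class. The first belief is near $(T,1)$, and play reveals $j$. Column's first class is then $(j,j)$, so period 2 reveals the sign of $\xi_j$. As long as $(j,j)$ survives, the claim is clear.

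If $(j,j)$ is eliminated, some belief was near $B$. Then Column's first class is $(j,j')$, and Row's all-positive class has been eliminated. So Row's first class is negative on every column not known to be positive. If $(T,j)$ is a true equilibrium, then $\xi_j>0$ is known. If $(B,j')$ is a true equilibrium, then Row's first class is negative at $j'$. This proves the claim.

The first classes change finitely often, and afterwards play is constant. The prior probabilities of the successive histories decrease to a positive limit, since the last pair of first classes survives forever. Their ratios $f_t(h_{t+1})$ therefore tend to one. Lemma 1 and (1) finish the proof. ■

## 4 Conclusions

For large $2\times k$ games, "positive measure" in Turdaliev's Proposition 1 can be strengthened to "measure close to one." This happens under the uniform prior on the cube and the central selection, although most games have a strict equilibrium. His positive result still applies, so each fixed test is passed with probability one while the probability of passing all tests tends to zero.

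Propositions 1 and 3 also show that a correct prior can be a handicap. When Nature draws payoffs uniformly, players who know this are calibrated in at most about one game in four, however they select equilibria. Players with a suitable wrong prior are calibrated in about three games in four.

Several questions remain open. We have not determined the exact rate for central processes, or whether the bound $1/4$ can be lowered for the uniform prior. Our proof of Proposition 1 does not cover the uniform prior on Euclidean balls. It also relies on beliefs about Row being ordered on a line, so it does not cover games with more rows.

## Appendix A

**Proof of Lemma 2.** For $|x|\le\Lambda$ we have
$$P(m(x)\le s)\le s^{2\theta}\quad(s>0),\qquad P(m(x)>s)\le e^{-s/4}\quad(4\le s\le M).\tag{7}$$
The first inequality is a union bound. For the second, assume $x\ge0$ by symmetry. A column with $U_j\le se^{-x/2}/2$ and $V_j\le e^{x/2}/2$ has loss at most $s$. Each column independently meets these conditions with probability $(s/4)^\theta/k$.

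Over a distance of one, $m$ changes by a factor less than 2. Applying (7) on a grid gives (Q1) on $[-\Lambda,\Lambda]$, except with probability $O(\Lambda^{-3})$. For $x>\Lambda$ we have $m(\infty)\le m(x)\le m(\Lambda)$, and $P(m(\infty)<1/M)\le M^{-\theta}$. The case $x<-\Lambda$ is symmetric.

Order the columns by increasing $U_j$. A column in $\mathcal H$ must set a record low of $V_j$, so
$$E|\mathcal H|\le\sum_{i=1}^k\frac1i\le1+\log k.\tag{8}$$
Markov's inequality and the independence of $\xi$ and $\mathcal H$ show that (Q2) fails with probability $O(\Lambda^{-2})$. The Hoeffding and Berry–Esseen inequalities give the same bound for (Q3).

Suppose column $j$ is optimal at $x<y$ in $[-\Lambda,\Lambda]$, with $m(x),m(y)\le M$. Then $U_j\le Me^{-y/2}$ and $V_j\le Me^{x/2}$, so
$$m\big((x+y)/2\big)\le2Me^{-(y-x)/4}.$$
On $Q$ this gives $y-x\le4\log(2M^2)<d$. By (7) it also gives
$$P(J(x)=J(y))\le(2M)^{2\theta}e^{-\theta(y-x)/2}+2e^{-M/4}.$$
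Hence $EW\le\Lambda^C$. The assertion about typical histories follows from (2). ■

**Proof of Lemma 3.** (i) Given $h$, the event $J(x)=j$ makes $J$ constant between $a$ and $x$. If $|\bar x-\bar a|\ge3$, apply $E[W\mid h]\le\Lambda^C$ to the term for the outermost integers between $\bar a$ and $\bar x$. Otherwise the bound is trivial.

(ii) Let $a_0$ be the smallest probe at which $j$ was played, and put $x'=\max(x,\bar a+d)$. By Lemma 2, all probes of $j$ lie in $[a_0,x']$, and $\bar a_0>\bar a-d$. Every other probe $z$ satisfies $z<a_0$ or $\bar z\ge\bar x'+d$. Since $a\le x\le x'$, it suffices to bound $P(J(x')=j\mid h)$ from below. Row's payoffs are independent of Column's given $h$, so we need only consider the conditions that $h$ and (Q1) place on Column.

Under the prior, condition on all other columns and on $s=\ell_{a_0}(j)$. Call these data *compatible* if some position $(U^*,V^*)$ of column $j$ completes them to a configuration that satisfies $h$ and (Q1). Given $h$, the data are compatible with probability at least $1/2$.

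For compatible data, $s\le M$, and column $j$ lies on the line
$$V=v_0(1-U/u_0),\qquad v_0=se^{\bar a_0/2}\le e^{\Lambda/2},\qquad u_0=v_0e^{-a_0}.$$
Here $u_0=\infty$ is allowed. The coordinate $U$ has density proportional to $U^{\theta-1}(1-U/u_0)^{\theta-1}$ on $[0,u_1]$, where
$$u_1=\min(u_0,e^{\Lambda/2})\le Me^{-\bar a_0/2}.$$

Put $w=e^{-\bar x'/2}/(4M)$. If $U\le2w$, then
$$\ell_{x'}(j)\le\frac1{2M}+Me^{-d/2}<\frac1M.$$
By (Q1), this shows both that $U^*>2w$ and that any such position makes $j$ optimal at $x'$.

Now move column $j$ along the line to any $U\in[w/2,w]$. It is optimal at $a_0$ and $x'$, hence between them. At probes below $a_0$ its loss has increased. At probes with $\bar z\ge\bar x'+d$ its loss is at least $e^{d/2}/(8M)>M$. So the new configuration still satisfies $h$.

These positions have conditional prior probability at least
$$2^{-\theta}(w/u_1)^\theta\ge\Lambda^{-C}e^{-\theta(\bar x-\bar a)/2}.$$
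They all satisfy $h$, so conditioning on $h$ can only raise their probability. Averaging over the data proves (ii).

(iii) Condition on the other columns and on $V_j$, and define compatibility as before. Every position that satisfies $h$ and (Q1) has
$$e^{-\Lambda/2}/M\le U^*\le Me^{-\bar a/2}.$$
It also has $\ell_{\bar a-d}(j)\ge1/M$, which forces $V_j\ge e^{(\bar a-d)/2}/(2M)$. So at every other probe the loss of $j$ exceeds $M$, whatever $U_j$ is.

Thus every $U_j<e^{-\Lambda/2}/M$ satisfies $h$ and makes $j$ optimal on $[a,\infty]$. Comparing the prior probabilities of the two ranges of $U_j$ gives
$$P(J(\infty)=j\mid h)\ge M^{-2\theta}e^{-\theta(\Lambda-\bar a)/2}P(Q\mid h).\qquad■$$

## Appendix B

Put $\beta=\Gamma(2\theta+1)/\Gamma(\theta+1)^2$. For $|x|\le1$ and $s\le2M$, integration over a triangle gives
$$P(\ell_x(j)\le s)=\frac{s^{2\theta}}{\beta k}.\tag{9}$$
Given $\ell_x(j)=s$, the share of either summand in $\ell_x(j)$ has the $\mathrm{Beta}(\theta,\theta)$ distribution.

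**Proof of Lemma 4.** By symmetry, $q_0$ is uniform and $x_0=0$. So Row's first action reveals the sign of $Z$. By Lemma 2 we may assume that $h^1$ and $h^2$ are typical.

Write $Z'=Z-\xi_b$. While $b$ is the only used column, $q_h(x)\cdot\xi$ equals
$$\rho(\alpha)=\alpha\xi_b+\frac{1-\alpha}{k-1}Z',$$
where $\alpha$ is the weight of $b$. By Lemma 3(ii), for some constant $C_1$,
$$\alpha\ge\Lambda^{-C_1}e^{-\theta|\bar x|/2}\ge\Lambda^{-C_1}k^{-1/2}.\tag{10}$$

We use three facts about the prior.

- (a) Each sign pattern of $(Z,\xi_b)$ has probability $1/4+O(k^{-1/2})$.
- (b) The signs of $\rho(\alpha)$ and $\xi_b$ differ with probability at most $C/(\alpha\sqrt k)$.
- (c) Each sign pattern of $(Z,\xi_b)$ contains an event of probability at least $\Lambda^{-C}$ on which $\rho(\alpha)$ has the sign of $\xi_b$ for all $\alpha\ge\Lambda^{-C_1}k^{-1/2}$.

Fact (a) follows from the Berry–Esseen theorem. Fact (b) holds because $\xi_b$ has bounded density and is independent of $Z'$, and $E|Z'|\le\sqrt k$. For (c), require $|\xi_b|\ge1/2$ and $1<|Z'|<\Lambda^{-C_1}\sqrt k/4$ with the prescribed signs, and apply Berry–Esseen again.

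By (c), $\Phi_{h^1}$ takes values in $[\Lambda^{-C},1-\Lambda^{-C}]$. So $|x_1|=O(\log\Lambda)$, and (10) gives $b$ weight at least $\Lambda^{-C}$ at $x_1$. By (b), Row's second action follows the sign of $\xi_b$ except with probability $\Lambda^Ck^{-1/2}$. By (a), it follows that $|x_1|\le k^{-1/3}$.

If $J(x_1)\ne b$, the ratio of the two smallest values of $\ell_0$ is at least $\exp(-k^{-1/3})$. The ratio of the two smallest among $k$ independent uniform variables is uniform. So by (9), this happens on $Q$ with probability $O(k^{-1/3})$.

Finally, suppose Column has played $b$ twice and Row's second action was $T$. The posterior of $\xi$ is the prior conditioned on an event of probability $1/4+o(1)$. For $|x|\le\Lambda/4$, (10) and two applications of (b) give
$$1-\Phi_{h^2}(x)\le\Lambda^Ck^{-3/8}<\tfrac12k^{-1/4}\le1-p(x).$$
For $x<-\Lambda/4$, (c) gives $\Phi_{h^2}(x)\ge\Lambda^{-C}>p(x)$. Hence every solution exceeds $\Lambda/4$. ■

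**Proof of Lemma 6.** Let $F$ be the event that:

1. $\eta\le m(x)^{2\theta}/\beta\le1/\eta$ for $x=0$ and $x=1/2$;
2. $V_j\ge v:=\eta^{1/\theta}e^{-\Lambda/2}$ for all $j$;
3. $|Z|\le\sqrt k\,|\xi_b|/\eta$;
4. $J(1/2)\ne b$.

By (9), $m(x)^{2\theta}/\beta$ converges in distribution to a standard exponential variable as $k\to\infty$. So condition 1 fails with probability at most $4\eta+o(1)$. Condition 2 fails with probability at most $\eta$, by a union bound. Since $\xi_j$ has density at most $\theta$ and variance at most $2/\theta^2$, condition 3 fails with probability at most $3\eta+o(1)$.

If condition 1 holds and condition 4 fails, the share $\omega=U_b/m(0)$ satisfies
$$e^{1/4}\omega+e^{-1/4}(1-\omega)=\frac{m(1/2)}{m(0)}\le\eta^{-1/\theta}.$$
As $\theta\to\infty$, the $\mathrm{Beta}(\theta,\theta)$ distribution concentrates at $1/2$. So the left side concentrates at $\cosh(1/4)>1$, while the right side tends to one. For large $\theta$ this event has probability at most $\eta$. Thus $P(F^c)\le10\eta$ for large $k$, and (i) holds by definition.

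For (ii), let $a$ be the largest probe at which $b$ was played. Since $h$ is compatible with $F$, we have $0\le a<1/2$. Column $b$ was played at every probe up to $a$.

As in Lemma 3(ii), condition on the other columns and on $s=\ell_a(b)$. With posterior probability at least $1/2$, these data are compatible with $h$ and conditions 1, 2 and 4. For such data, $V_b/v_0$ has prior distribution $\mathrm{Beta}(\theta,\theta)$, where
$$v_0=se^{a/2}\le e^{1/2}(\beta/\eta)^{1/(2\theta)}.$$

Move $b$ along the line $\ell_a(b)=s$ to any position with $V_b<v$. This lowers its loss at probes below $a$ and raises it at probes above $a$. So $h$ is preserved, and condition 2 gives $J(-\infty)=b$.

The $\mathrm{Beta}(\theta,\theta)$ distribution function is asymptotic to $\beta u^\theta/2$ as $u\to0$, and $v^\theta=\eta/\sqrt k$. Therefore, for large $k$,
$$P(J(-\infty)=b\mid h)\ge\frac{\eta^{3/2}\beta^{1/2}e^{-\theta/2}}{6\sqrt k}.$$
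By Stirling's formula, $\beta\sim4^\theta/\sqrt{\pi\theta}$. Since $4>e$, the right side exceeds $3/(\eta\sqrt k)$ for large $\theta$. ■

## References

- AMIET, B., COLLEVECCHIO, A., AND HAMZA, K. (2021). "When 'Better' Is Better than 'Best'," *Oper. Res. Lett.* **49**, 260–264.
- FOSTER, D., AND YOUNG, H. P. (2001). "On the Impossibility of Predicting the Behavior of Rational Agents," *Proc. Natl. Acad. Sci. USA* **98**, 12848–12853.
- HARRIS, T. E. (1960). "A Lower Bound for the Critical Probability in a Certain Percolation Process," *Proc. Cambridge Philos. Soc.* **56**, 13–20.
- JOHNSTON, T., SAVERY, M., SCOTT, A., AND TARBUSH, B. (2023). "Game Connectivity and Adaptive Dynamics," arXiv:2309.10609, revised 2026.
- JORDAN, J. (1991). "Bayesian Learning in Normal Form Games," *Games Econ. Behav.* **3**, 60–81.
- JORDAN, J. (1993). "Three Problems in Learning Mixed-Strategy Nash Equilibria," *Games Econ. Behav.* **5**, 368–386.
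- KALAI, E., LEHRER, E., AND SMORODINSKY, R. (1999). "Calibrated Forecasting and Merging," *Games Econ. Behav.* **29**, 151–169.
- NACHBAR, J. (1997). "Prediction, Optimization, and Learning in Repeated Games," *Econometrica* **65**, 275–309.
- NACHBAR, J. (2005). "Beliefs in Repeated Games," *Econometrica* **73**, 459–480.
- NORMAN, T. (2022). "The Possibility of Bayesian Learning in Repeated Games," *Games Econ. Behav.* **136**, 142–152.
- TURDALIEV, N. (1999). "Calibration and Bayesian Learning," Working Paper 596, Federal Reserve Bank of Minneapolis. Published in *Games Econ. Behav.* **41** (2002), 103–119. Numbering here follows the working paper.
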